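# The Price in Secret Bits of Differentially Private (t, n)-Incidence Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(t,n)$-incidence count of $n$ bit vectors of length $m$ is the number of positions set to one in exactly $t$ of them. If the owners publish randomly flipped vectors, it can be estimated with error about $\sqrt m\,\eta^{-n}$, where $\eta=\tanh(\epsilon/2)$. If they send all $nm$ bits to a trusted curator, the error is $O(1/\epsilon)$. We study what lies in between: protocols with unlimited public interaction and $k$ secret bits, whose public transcript is $(\epsilon,\delta)$-differentially private for each input bit against an unbounded observer. The secret bits may be spent on keys, correlated randomness, oblivious transfers, or messages to a curator.

Fix $\epsilon$, let $n\ge2$, and suppose that $\kappa=(k+1)/m+\delta$ is below a constant depending on $\epsilon$. For every nonconstant Boolean condition on the incidence of a position, we determine the optimal root-mean-square error of counting the positions that satisfy it, up to a factor $\exp(O(\sqrt{n\log n}))$. This factor is $m^{o(1)}$ when $n=O(\log m)$. Up to it, the best protocol flips the bits and spends the whole secret budget on a random sample of positions.

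For the middle count $t=\lfloor n/2\rfloor$, the optimal error is $\sqrt{m/(\eta^{2n}+\kappa)}$ up to a factor polynomial in $n$. Hence, when $\delta=0$, replacing the exponential dependence on $n$ by a polynomial one requires $k+1\ge m/\mathrm{poly}(n)$.

## 1 Introduction

Suppose that each of $n$ parties holds one row of a matrix $X\in\{0,1\}^{n\times m}$. Let $X_j$ be the $j$th column and $a_j$ its sum. The incidence vector $\Phi=(\Phi_0,\dots,\Phi_n)$ is the histogram of the $a_j$. A function $g:\{0,\dots,n\}\to\{0,1\}$ defines the statistic

$$\langle g,\Phi\rangle=\sum_j g(a_j).$$

The basis vector $g=e_t$ gives the $(t,n)$-incidence count. If rows are sensors and columns are devices, other choices count the devices seen at least once, or at least $t$ times.

Alaggan, Cunche, and Minier [2] estimate $\Phi$ after every bit has been flipped with probability $(1-\eta)/2$. Their method needs no trusted facility, but its error bound grows like $\sqrt m\,\eta^{-n}$. Their lower bound, of order $\sqrt m/\log m$, does not explain this growth. Secure computation on the whole matrix removes it, but requires secret communication for every column.

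One may hope that a small amount of secret communication is enough. A short secret message, such as a sum or a hash, can depend on all the columns. It can also be combined with arbitrarily long public messages. The main contribution of this paper is a lower bound showing that such combinations are worth little more than securely examining a random sample.

### 1.1 Summary of Our Results

The parameters $\epsilon>0$ and $\eta\in(0,1)$ are related by $e^\epsilon=(1+\eta)/(1-\eta)$. The $(\epsilon,\delta,k)$-protocols are defined in Section 2. Write $\mathrm{Err}(g;m,k)$ for the infimum, over these protocols, of the worst-case root-mean-square error in estimating $\langle g,\Phi\rangle$. Our bounds depend on $k$ and $\delta$ only through

$$\kappa=\frac{k+1}{m}+\delta .$$

They are stated in terms of $\rho(g,\kappa)$, the value of a convex program in $O(n)$ variables (Definition 4.1). Throughout, $C$ denotes absolute constants.

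**Upper Bound.** For $\kappa\le1$, Theorem 4.3 gives

$$\mathrm{Err}(g;m,k)\le \frac{5\sqrt n}{\eta}\,\sqrt m\,\bigl(1+\rho(g,\kappa)\bigr).$$

Each party speaks once, and the secret bits go only to a curator.

**Lower Bound.** Let $n\ge2$ and $\kappa\le2^{-18}(1-\eta)^3$. For every nonconstant $g$, Theorem 5.12 gives

$$\mathrm{Err}(g;m,k)\ge(1-\eta)\,(\eta/2)^{C\sqrt{n\log n}}\,\sqrt m\,\bigl(1+\rho(g,\kappa)\bigr).$$

There is no restriction on the number of rounds or on the length of the public messages. For $\delta=0$, the two bounds yield the scaling law

$$\mathrm{Err}(g;m,k)\approx\sqrt{k+1}\cdot\mathrm{Err}\Bigl(g;\frac m{k+1},0\Bigr),$$

up to the gap between them (Corollary 5.13).

**The Middle Count.** Under the same conditions, for $t=\lfloor n/2\rfloor$, the error is

$$\frac{m}{\sqrt{m\eta^{2n}+k+1+\delta m}}$$

up to a factor $\mathrm{poly}(n/\eta)/(1-\eta)$ (Theorem 5.11). For this count, the better of flipping and sampling is already nearly optimal. For the union, combining the two can improve on both exponentially in $n$ (Section 4.2).

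Section 2 defines the model and Section 3 reviews earlier work. Section 4 gives the algorithm, Section 5 proves the lower bounds, and Section 6 concludes. Two proofs are deferred to the appendices.

## 2 Background

### 2.1 Differential Privacy

**Definition 2.1** ([9, 10]). A randomized function $\Pi$ is $(\epsilon,\delta)$-differentially private if

$$\Pr[\Pi(X)\in E]\le e^\epsilon\Pr[\Pi(X')\in E]+\delta$$

for all events $E$ and all $X,X'$ that differ in one bit.

### 2.2 Protocols with Secret Bits

**Definition 2.2.** A protocol is a finite sequence of messages. Each is drawn by one party from a distribution that depends on its row and on all earlier messages. Each message is either public or a single secret bit. The speaker and the kind of the next message are determined by its position in the sequence and the earlier public messages.

Let $T$ be the full transcript and $\Pi$ its public part. The protocol is an *$(\epsilon,\delta,k)$-protocol* if it always sends at most $k$ secret bits and $\Pi$ is $(\epsilon,\delta)$-differentially private. The estimate is a function of $\Pi$.

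This definition is permissive, since every party may read the secret bits and only an outside observer is kept from them. Helpers without input can be simulated by any party. The model therefore covers a shared $k$-bit key, $k$ bits of correlated randomness, a curator who exchanges $k$ bits with the parties, and $k/4$ ideal oblivious transfers of a bit.

We use two standard facts.

**(P1)** The probability of a transcript prefix is a product of $n$ factors, the $i$th depending only on row $i$. A message changes only its speaker's factor. In particular, independent groups of rows remain independent given any prefix. For real-valued messages, read probabilities as densities.

**(P2)** Fixing some columns leaves an $(\epsilon,\delta,k)$-protocol on the other columns.

## 3 Related Work

McGregor et al. [17] prove that two-party private inner product needs error $\Omega(\sqrt m/\log m)$. The lower bound in [2] builds on theirs. Haitner, Mazor, Silbak, and Tsfadia [15] remove the logarithm and show that doing better with computational privacy implies key agreement. These bounds do not grow with $n$ and have no secret budget.

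Kairouz, Oh, and Viswanath [16] show that flipping is optimal when each party holds one bit, and observe that interaction can help with more bits. Our Lemma 5.7 is a robust form of their one-bit result.

Estimation from flipped columns is a case of noisy population recovery. Polyanskiy, Suresh, and Wu [18] and De, O'Donnell, and Servedio [7] analyze it through the trade-off between bias and variance. The duality between this trade-off and two-point lower bounds goes back to Donoho and Liu [8]; see also [19]. These works treat a fixed channel, whereas here the protocol chooses the channel.

Without public messages, our problem becomes one of communication complexity, related to Gap-Hamming [6] and correlation estimation [14]. Sawettamalya and Yu [20] prove a general two-party gap-majority lemma. Bounds of this kind charge for all the information communicated. A private transcript can carry a constant amount of information about every input bit, so our proof must account for the public and secret parts separately.

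Combinations of privacy and cryptography are surveyed in [21]. Avent et al. [4] and Beimel et al. [5] combine local randomizers with a curator who holds a few records. We restrict only the number of secret bits, and not what they describe.

Several ingredients have earlier sources.

- The algorithm is the difference estimator of survey sampling, also used in prediction-powered inference [3].
- Girish, Sinha, Tal, and Wu [12] follow posterior means along a two-party protocol and control covariances by revealing extra information. Eldan [11] controls covariances by noisy observations. Our Lemma 5.6 uses such observations inside a potential function.
- Charging biased coordinates to transmitted bits is familiar from lifting theorems [13].
- The restriction argument in Corollary 5.9 is used in coin theorems [1].

## 4 Upper Bounds

Let $\tilde a_j$ be the sum of column $j$ after flipping. Following [2], let $A$ be the matrix with entries $A_{yt}=\Pr[\tilde a_j=y\mid a_j=t]$. For $h\in\mathbb R^{n+1}$, the value $h(\tilde a_j)$ is an unbiased estimate of $(A^\top h)(a_j)$. Its second moment is at most

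$$\|h\|_A^2=\max_t\sum_yA_{yt}\,h(y)^2 .$$

**Definition 4.1.** For $g\in\mathbb R^{n+1}$, let

$$\rho(g,\kappa)=\min\Bigl\{\|h\|_A+\kappa^{-1/2}\|r\|_\infty\;:\;g=c\mathbf 1+A^\top h+r,\ c\in\mathbb R\Bigr\}.$$

**Proposition 4.2.** *For every $t$, we have $\rho(e_t,\kappa)\le\min(\eta^{-n},\kappa^{-1/2})$.*

*Proof.* The choice $r=e_t$ gives the second bound. For the first, let $y_i$ be the flipped copy of $x_i\in\{0,1\}$. Then $\hat x_i=(y_i-(1-\eta)/2)/\eta$ has mean $x_i$ and variance $\omega=(1-\eta^2)/(4\eta^2)$.

Let $h$ be the coefficient of $z^t$ in $\prod_i(1+(z-1)\hat x_i)$. It depends only on $\sum_i y_i$ and satisfies $A^\top h=e_t$. For $|z|=1$, the product has second moment at most $(1+4\omega)^n=\eta^{-2n}$. Cauchy's formula and Minkowski's inequality give $\|h\|_A\le\eta^{-n}$. □

### 4.1 The Estimation Algorithm

**Intuition.** Inverting $A$ exactly amplifies the noise. We instead estimate a nearby statistic $c\mathbf 1+A^\top h$ from the flipped bits, and use the secret bits to estimate the remainder $r$ on a sample.

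**Algorithm 1.** Assume $\kappa\le1$. Let $(c,h,r)$ attain $\rho(g,\kappa)$, and put $\ell=\max(\lfloor k/n\rfloor,\lfloor\delta m\rfloor)$.

1. Publicly choose a uniformly random set $S$ of $\ell$ columns.
2. Each party publishes its bits outside $S$, each flipped with probability $(1-\eta)/2$.
3. If $\ell=\lfloor k/n\rfloor$, the parties secretly send their bits in $S$ to the curator. Otherwise they publish these bits.
4. The curator publishes
$$V=\sum_{j\in S}\Bigl(g(a_j)+\frac{m-\ell}{\ell}\,r(a_j)\Bigr)+\mathrm{Laplace}\Bigl(\frac{1+2m\|r\|_\infty/\ell}{\epsilon}\Bigr).$$
If $\ell=0$, it publishes $V=0$.
5. Output $V+\sum_{j\notin S}\bigl(c+h(\tilde a_j)\bigr)$.

### 4.2 Upper Bounding the Additive Error

**Theorem 4.3.** *Let $g:\{0,\dots,n\}\to\{0,1\}$ and $\kappa\le1$. Algorithm 1 is an $(\epsilon,\delta,k)$-protocol. On every input, its root-mean-square error is at most $5\eta^{-1}\sqrt{nm}\,(1+\rho(g,\kappa))$.*

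*Proof.* A bit outside $S$ affects only its flipped copy. A bit in $S$ changes the sum in Step 4 by at most $1+2m\|r\|_\infty/\ell$. Thus the protocol is $\epsilon$-private when the sample is sent secretly, and it uses $n\ell\le k$ secret bits. When the sample is published, a given bit lies in it with probability $\ell/m\le\delta$, so the protocol is $(\epsilon,\delta)$-private.

For $\ell\ge1$, the error is the sum of the Laplace noise and the two terms

$$\sum_{j\notin S}\bigl(h(\tilde a_j)-(A^\top h)(a_j)\bigr)\qquad\text{and}\qquad\frac m\ell\sum_{j\in S}r(a_j)-\sum_jr(a_j).$$

Their root-mean-square values are at most $\sqrt m\,\|h\|_A$ and $m\|r\|_\infty/\sqrt\ell$. For $\ell=0$, the second term is replaced by a bias of at most $m\|r\|_\infty$.

We have $\kappa m\le(n+1)(\ell+1)\le4n\max(\ell,1)$. So in both cases the error is at most

$$\sqrt m\,\|h\|_A+2\sqrt{nm/\kappa}\,\|r\|_\infty(1+3/\epsilon)+2/\epsilon .$$

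The claim follows from $\epsilon\ge2\eta$. □

Steps 1–3 do not depend on $g$. All incidence counts can therefore be estimated at once by multiplying the Laplace scale by $n+1$.

**When combining helps.** Consider $g=e_0$, which determines the size of the union. The function

$$f(w)=4^{-w}\sum_{i\le d}(-1)^i\binom wi$$

satisfies $f(0)=1$, and $|f(w)|=4^{-w}\binom{w-1}{d}\le2^{-d}$ for $w\ge1$. In terms of the bits of a column,

$$f=\sum_{|U|\le d}\ \prod_{i\in U}(-x_i/4)\prod_{i\notin U}(1-3x_i/4).$$

After substituting $\hat x_i$ for $x_i$, each factor has second moment at most $1+9\omega/16$. Hence

$$\rho(e_0,\kappa)\le\binom n{\le d}(1+9\omega/16)^{n/2}+2^{-d}\kappa^{-1/2}.$$

Fix $\epsilon$, let $\kappa=(1+\omega)^{-n}$, and take $d$ to be a small constant fraction of $n$. Algorithm 1 then has error $e^{-\Omega(n)}\sqrt{m/\kappa}$. The unbiased flipping estimator and plain sampling both have worst-case error $\Omega(\sqrt{m/\kappa})$.

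## 5 Lower Bounds

In this section we write bits as signs, and $|x|$ is the number of $+1$ entries of $x$. We write $\preceq$ for the positive semidefinite order. Tensor products of positive semidefinite matrices are monotone in this order.

We draw the columns independently from a prior, perturb the prior, and bound how much the transcript notices. The perturbation that certifies $\rho$ involves all $n$ parties, while our argument needs independence. We reconcile the two by using a prior that is independent between small groups of parties.

**Definition 5.1 (Grouped prior).** Let $1\le b\le n$. Split the parties into $L=\lceil n/b\rceil$ groups $B_1,\dots,B_L$ of size at most $b$. On $\{\pm1\}^{B_u}$, let $\mu_u$ choose a uniform weight and then a uniform string of that weight. Put $\mu=\bigotimes_u\mu_u$.

The density of $\mu_u$ with respect to the uniform distribution lies in $[1/(b+1),\,2^b]$. A *score* is a function $s:\{\pm1\}^n\to\mathbb R$ with $\mathbb E_\mu s=0$. Its information under flipping is

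$$J(s)=\mathbb E\bigl[\mathbb E[s(x)\mid y]^2\bigr],$$

where $x\sim\mu$ and $y$ is the flipped copy of $x$.

**Definition 5.2 (Erasures).** Cell $(u,j)$ consists of the bits of group $B_u$ in column $j$. Put $q=1/(2b+2)$. Independently for each cell, erase a cell of value $x$ with probability $q2^{-|B_u|}/\mu_u(x)\le1/2$. Let $Z$ be the resulting partial matrix, and $Z_{-j}$ its part outside column $j$.

When the columns are independent with law $\mu$, each cell is erased with probability $q$. Given $Z$, the erased bits are independent and uniform. The matrix $Z$ is used only in the analysis.

**Definition 5.3 (Capped covariance).** For $\Sigma\succeq0$ and $\sigma>0$, let $\mathcal R(\Sigma)=\sigma\Sigma(\Sigma+\sigma I)^{-1}$.

Diagonalizing $\Sigma$ shows that $0\preceq\mathcal R(\Sigma)\preceq\Sigma$, that $\mathcal R(\Sigma)\preceq\sigma I$, and that

$$c^\top\mathcal R(\Sigma)\,c=\min_w\ \bigl\{(c-w)^\top\Sigma(c-w)+\sigma\|w\|^2\bigr\}.\tag{1}$$

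**Lemma 5.4 (Diagonal blocks).** *Let $\xi=(\xi_1,\dots,\xi_m)$ consist of random vectors of norm at most one, with joint covariance $\Sigma$. Form $Z$ by erasing the $\xi_l$ independently given $\xi$, each with a probability that depends only on its value and is at most $\sigma/(1+\sigma)$. Put $D_j=\mathbb E\,\mathrm{Cov}(\xi_j\mid Z_{-j})$. Then the $j$th diagonal block satisfies*

$$\mathcal R(\Sigma)[j,j]\succeq\mathcal R(D_j).$$

*Proof.* Let $\tilde\xi_l$ be zero if $\xi_l$ is erased, and otherwise $\xi_l$ divided by its probability of being kept. Given $\xi$, these estimates are independent and unbiased, and $\langle w_l,\tilde\xi_l\rangle$ has variance at most $\sigma\|w_l\|^2$. For $c$ supported on block $j$ and any $w$,

$$\mathrm{Var}\langle c-w,\xi\rangle+\sigma\sum_{l\ne j}\|w_l\|^2\ \ge\ \mathrm{Var}\Bigl(\langle c-w_j,\xi_j\rangle-\sum_{l\ne j}\langle w_l,\tilde\xi_l\rangle\Bigr)\ \ge\ (c-w_j)^\top D_j(c-w_j).$$

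The last step conditions on $Z_{-j}$. Add $\sigma\|w_j\|^2$ to both sides and apply (1). □

The next lemma is the only place where privacy and the secret budget are used.

**Lemma 5.5 (Few bits become too biased).** *Run an $(\epsilon,\delta,k)$-protocol with coins independent of $(X,Z)$. Suppose that $Z$ determines all input bits except a set $\mathcal U$ of at most $N$ bits, which are independent and uniform given $Z$. Then*

$$\mathbb E\sum_{e\in\mathcal U}\bigl(|\mathbb E[x_e\mid T,Z]|-\eta\bigr)_+^2\le4k+2\delta N .$$

*Proof.* Fix $Z$ and order $\mathcal U$. Put $\beta_e=\mathbb E[x_e\mid T,x_{<e}]$ and $\beta_e'=\mathbb E[x_e\mid\Pi,x_{<e}]$. Given $\Pi$, the transcript takes at most $2^k$ values. By Pinsker's inequality and the chain rule,

$$\sum_e\mathbb E(\beta_e-\beta_e')^2\le2I(x_{\mathcal U};T\mid\Pi)\le2k .$$

Given $x_{<e}$, let $P_\pm$ be the laws of $\Pi$ when $x_e=\pm1$. They are mixtures, with equal weights, of laws on neighboring inputs. Therefore

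$$\mathbb E\bigl[(|\beta_e'|-\eta)_+\mid x_{<e}\bigr]=\frac{1-\eta}2\sum_\pi\Bigl[(P_+-e^\epsilon P_-)_++(P_--e^\epsilon P_+)_+\Bigr](\pi)\le\delta .$$

Now use

$$(|\beta_e|-\eta)_+^2\le2(\beta_e-\beta_e')^2+2(|\beta_e'|-\eta)_+ .$$

Jensen's inequality removes the conditioning on $x_{<e}$. □

Until the end of Theorem 5.8, the columns are independent with law $\mu$. Let $p_{vj}$ be the probability vector of cell $(v,j)$ given $(T,Z_{-j})$. Regard a score $s$ as a tensor with one slot per group, and define

$$Q_{uj}=\Bigl\langle s,\ \Bigl(I\otimes\bigotimes_{v\ne u}\bigl(p_{vj}p_{vj}^\top+I/\sigma\bigr)\Bigr)s\Bigr\rangle,$$

where the first factor acts on slot $u$.

**Lemma 5.6 (From many columns to one).** *For every protocol, every score $s$, and every $\sigma\ge2$,*

$$\mathbb E\Bigl[\mathbb E\Bigl[\sum_js(X_j)\Bigm|T\Bigr]^2\Bigr]\le\sigma\sum_{u,j}\mathbb E\,Q_{uj}.$$

*Proof.* Let $\xi_u$ concatenate the indicator vectors of the values of the $m$ cells of group $u$. Then $\sum_js(X_j)=\langle\mathbf s,\bigotimes_u\xi_u\rangle$, where the tensor $\mathbf s$ has a copy of $s$ in each block $(j,\dots,j)$ and is zero elsewhere.

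Given a transcript prefix, let $\bar\xi_u$, $M_u$, and $\Sigma_u$ be the mean, second moment, and covariance of $\xi_u$. Put

$$R_u=\mathcal R(\Sigma_u),\qquad\Gamma_u=M_u-R_u\succeq\bar\xi_u\bar\xi_u^\top,\qquad\Gamma_{-u}=\bigotimes_{v\ne u}\Gamma_v .$$

Consider the potential

$$W=\Bigl\langle\mathbf s,\ \Bigl(\bigotimes_u\Gamma_u-\sum_u(\sigma I-R_u)\otimes\Gamma_{-u}\Bigr)\mathbf s\Bigr\rangle .$$

*The potential is a supermartingale.* Suppose that a party in group $v$ speaks. By (P1), only the matrices of group $v$ change. The expected change of $M_v$ is zero. Conditioning reduces variance on average, so by (1) the expected change of $R_v$ is $-G$ for some $G\succeq0$. The expected change of $\Gamma_v$ is then $G$.

The potential is affine in $(\Gamma_v,R_v)$. The expected changes of its first term and of the summand $u=v$ cancel. Each summand $u\ne v$ contributes the quadratic form of

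$$-(\sigma I-R_u)\otimes G\otimes\bigotimes_{v'\ne u,v}\Gamma_{v'}\preceq0 .$$

*The potential starts at most at zero.* Initially the columns are independent, so $\Sigma_u$ and $R_u$ are block diagonal. For $j\ne l$ we have $\Gamma_u[j,l]=\mu_u\mu_u^\top$, and these blocks contribute $(\mathbb E_\mu s)^2=0$ to the first term. Also $\Gamma_1[j,j]\preceq I$. Thus the first term is at most $\langle\mathbf s,(I\otimes\Gamma_{-1})\mathbf s\rangle$. Initially $R_1\preceq\Sigma_1\preceq I$, so $\sigma I-R_1\succeq I$, and the summand $u=1$ subtracts at least this much. The other summands only decrease $W$.

*The final value.* At the end of the protocol, (P1) gives $\mathbb E[\sum_js(X_j)\mid T]=\langle\mathbf s,\bigotimes_u\bar\xi_u\rangle$. Since $\mathbb EW\le0$, $\Gamma_u\succeq\bar\xi_u\bar\xi_u^\top$, and $R_u\succeq0$,

$$\mathbb E\Bigl\langle\mathbf s,\bigotimes_u\bar\xi_u\Bigr\rangle^2\le\sigma\sum_u\mathbb E\langle\mathbf s,(I\otimes\Gamma_{-u})\mathbf s\rangle=\sigma\sum_{u,j}\mathbb E\Bigl\langle s,\Bigl(I\otimes\bigotimes_{v\ne u}\Gamma_v[j,j]\Bigr)s\Bigr\rangle .$$

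The equality holds because the identity factor removes all terms involving two different columns.

Finally, apply Lemma 5.4 to $\xi_v$ conditioned on $T$. Here $D_j\preceq I$, so $\mathcal R(D_j)\succeq D_j-I/\sigma$. Hence

$$\Gamma_v[j,j]\preceq M_v[j,j]-D_j+I/\sigma=\mathbb E\bigl[p_{vj}p_{vj}^\top+I/\sigma\mid T\bigr].$$

Given $T$, the groups with their erasures are independent. So $p_{vj}$ depends only on the erasures of group $v$, and the tensor product of these expectations is the expectation of the tensor product. □

The next lemma says that a single column reveals little more than it would under flipping, unless some of its bits become too biased. It is proved in Appendix A.

**Lemma 5.7 (One column).** *Put $\theta=(\eta/4)^{2b}$ and $\sigma=n/\theta$. For all $u$ and $j$,*

$$\mathbb E\,Q_{uj}\le\frac{e^2}\theta J(s)+n^2(2/\eta)^{Cb}\,\|s\|_\infty^2\ \mathbb E\sum_{i:\,(i,j)\text{ erased}}\bigl(|\mathbb E[x_{ij}\mid T,Z]|-\eta\bigr)_+^2 .$$

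**Theorem 5.8.** *Let $\Lambda=n^5(2/\eta)^{Cb}$, with $C$ sufficiently large. For every $(\epsilon,\delta,k)$-protocol and every score $s$,*

$$\mathbb E\Bigl[\mathbb E\Bigl[\sum_js(X_j)\Bigm|T\Bigr]^2\Bigr]\le\Lambda m\bigl(J(s)+\kappa\|s\|_\infty^2\bigr).$$

*Proof.* Insert Lemma 5.7 into Lemma 5.6, using $L\le n$ and $\sigma=n/\theta$. By Lemma 5.5, the bias terms summed over $j$ are at most $4k+2\delta nm\le4n\kappa m$. □

**Corollary 5.9.** *For every $g:\{0,\dots,n\}\to\{0,1\}$ and every nonzero score $s$,*

$$\mathrm{Err}(g;m,k)+\frac{\sqrt m}2\ \ge\ \frac{\sqrt m\ \bigl|\mathbb E_\mu[g(|x|)s(x)]\bigr|}{32\sqrt{\Lambda\,(J(s)+\kappa\|s\|_\infty^2)}} .$$

*Proof.* Let $I^*$ be the right side of Theorem 5.8. Since $\kappa m\ge1$, we have $I^*\ge\|s\|_\infty^2$. Put $\mu_\vartheta=(1+\vartheta s)\mu$ and $\vartheta^*=1/(8\sqrt{I^*})$. Let $P_\vartheta$ be the law of $T$ when the columns are independent with law $\mu_\vartheta$.

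Fix an event $E$ and $\vartheta\in[0,\vartheta^*]$. For small $\zeta$, write

$$\mu_{\vartheta+\zeta}=\tfrac12\mu_{2\zeta}+\tfrac12\mu_{2\vartheta}.$$

Condition on the columns drawn from the second component and on their values. The derivative of the probability of $E$ at $\zeta=0$ is then $2\,\mathbb E[1_E\sum s(X_j)]$, where the sum is over the remaining columns. These columns have law $\mu$. By (P2), Theorem 5.8, and Cauchy–Schwarz, the derivative is at most $2\sqrt{I^*}$ in absolute value. Thus $P_0$ and $P_{\vartheta^*}$ are within statistical distance $1/4$.

The means of $\langle g,\Phi\rangle$ under the two priors differ by $\Delta=m\vartheta^*|\mathbb E_\mu[gs]|$. Under either prior, its standard deviation is at most $\sqrt m/2$. Suppose that a protocol has error $\mathcal E$, and compare its estimate with the midpoint of the two means. By Chebyshev's inequality, each error probability of this test is at most $4(\mathcal E+\sqrt m/2)^2/\Delta^2$. Their sum is at least $3/4$, so $\mathcal E+\sqrt m/2\ge\Delta/4$. □

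The following lemma, proved in Appendix B, absorbs the term $\sqrt m/2$.

**Lemma 5.10.** *Let $n\ge2$, let $g:\{0,\dots,n\}\to\{0,1\}$ be nonconstant, and let $\kappa\le2^{-18}(1-\eta)^3$. Then $\mathrm{Err}(g;m,k)\ge2^{-10}(1-\eta)\sqrt m$. In particular,*

$$\mathrm{Err}(g;m,k)+\frac{\sqrt m}2\le\frac{513}{1-\eta}\,\mathrm{Err}(g;m,k).$$

**Theorem 5.11.** *Let $n\ge2$, $t=\lfloor n/2\rfloor$, and $\kappa\le2^{-18}(1-\eta)^3$. Then*

$$\frac{(1-\eta)(\eta/2)^C}{n^3}\sqrt{\frac m{\eta^{2n}+\kappa}}\ \le\ \mathrm{Err}(e_t;m,k)\ \le\ \frac{15\sqrt n}\eta\sqrt{\frac m{\eta^{2n}+\kappa}} .$$

*Proof.* The upper bound follows from Theorem 4.3 and Proposition 4.2, since

$$1\le\min(\eta^{-n},\kappa^{-1/2})\le\sqrt{2/(\eta^{2n}+\kappa)}.$$

For the lower bound take $b=1$, so that $\mu$ is uniform, and let $s(x)=\prod_ix_i$. Then $J(s)=\eta^{2n}$, $\|s\|_\infty=1$, and

$$|\mathbb E_\mu[e_t(|x|)s(x)]|=2^{-n}\binom nt\ge\frac1{2\sqrt n}.$$

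Apply Corollary 5.9 and Lemma 5.10. □

**Theorem 5.12.** *Let $n\ge2$, let $g:\{0,\dots,n\}\to\{0,1\}$ be nonconstant, and let $\kappa\le2^{-18}(1-\eta)^3$. Then*

$$\mathrm{Err}(g;m,k)\ge(1-\eta)\,(\eta/2)^{C\sqrt{n\log n}}\,\sqrt m\,\bigl(1+\rho(g,\kappa)\bigr).$$

*Proof.* The map $\rho(\cdot,\kappa)$ is a seminorm. By the Hahn–Banach theorem, there is $d\in\mathbb R^{n+1}$ with $\langle d,g\rangle=\rho(g,\kappa)$ and $\langle d,f\rangle\le\rho(f,\kappa)$ for all $f$. Testing on the three kinds of term in Definition 4.1 gives

$$\sum_td_t=0,\qquad\|d\|_1\le\kappa^{-1/2},\qquad\langle Ad,h\rangle\le\|h\|_A\ \text{ for all }h.$$

Put $w_y=\sum_tA_{yt}$ and $J_0=\sum_y(Ad)_y^2/w_y$. The choice $h(y)=(Ad)_y/w_y$ gives

$$J_0\le\|h\|_A\le\Bigl(\sum_yw_yh(y)^2\Bigr)^{1/2}=\sqrt{J_0},$$

so $J_0\le1$.

Let $H=(b+1)^L$. Since $\prod_u\binom{|B_u|}{|x_{B_u}|}\le\binom n{|x|}$, we have

$$\mu(x)\ge H^{-1}\binom n{|x|}^{-1}.\tag{2}$$

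Define $s$ by $s(x)\mu(x)=d_{|x|}\big/\binom n{|x|}$. Then $s$ is a score, $\mathbb E_\mu[gs]=\rho(g,\kappa)$, and $\|s\|_\infty\le H\kappa^{-1/2}$.

Flipping maps the signed measure $s\mu$ to $y\mapsto(Ad)_{|y|}\big/\binom n{|y|}$. By (2), it maps $\mu$ to a measure that is at least $H^{-1}w_{|y|}\big/\binom n{|y|}$. The quantity $J(s)$ is the sum over $y$ of the square of the first measure divided by the second. Hence $J(s)\le HJ_0\le H$.

If $\rho(g,\kappa)>0$, then $s\ne0$ and Corollary 5.9 gives

$$\mathrm{Err}(g;m,k)+\frac{\sqrt m}2\ge\frac{\sqrt m\,\rho(g,\kappa)}{32H\sqrt{2\Lambda}} .$$

This inequality is trivial if $\rho(g,\kappa)=0$. Choose $b=\lceil\sqrt{n\ln n}\,\rceil$. Then $H=\exp(O(\sqrt{n\log n}))$ and $\Lambda=(2/\eta)^{O(\sqrt{n\log n})}$. Lemma 5.10 completes the proof. □

**Corollary 5.13.** *Under the assumptions of Theorem 5.12, suppose that $\delta=0$ and that $k+1$ divides $m$. Then $\mathrm{Err}(g;m,k)$ and $\sqrt{k+1}\cdot\mathrm{Err}(g;m/(k+1),0)$ agree within a factor $(1-\eta)^{-1}(2/\eta)^{O(\sqrt{n\log n})}$.*

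*Proof.* The two problems have the same $\kappa$. Apply Theorems 4.3 and 5.12 to each. □

## 6 Conclusion

For fixed $\epsilon$ and small enough $\kappa$, flipping combined with a securely evaluated sample is optimal for every incidence count, up to a factor subexponential in $n$. For the middle count the factor is polynomial.

Three limitations remain. We do not know whether the factor is polynomial for every $g$, and the present general factor is too large to be informative when $n$ is much larger than $\log^2m$. The proof of Theorem 5.12 uses the symmetry of the statistic in the parties. Finally, the lower bounds concern unbounded observers, so they do not apply to computationally private protocols that expand a short key.

## References

[1] R. Agrawal. Coin theorems and the Fourier expansion. *Chicago Journal of Theoretical Computer Science*, 2020.

[2] M. Alaggan, M. Cunche, and M. Minier. Non-interactive (t, n)-incidence counting from differentially private indicator vectors. 2017.

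[3] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.

[4] B. Avent, A. Korolova, D. Zeber, T. Hovden, and B. Livshits. BLENDER: Enabling local search with a hybrid differential privacy model. In *USENIX Security*, 2017.

[5] A. Beimel, A. Korolova, K. Nissim, O. Sheffet, and U. Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. In *ITC*, 2020.

[6] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 2012.

[7] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

[8] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[9] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

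[10] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[11] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

[12] U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926, 2023.

[13] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

[14] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[15] I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. In *STOC*, 2022.

[16] P. Kairouz, S. Oh, and P. Viswanath. Differentially private multi-party computation: Optimality of non-interactive randomized response. arXiv:1407.1546, 2014.

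[17] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *ECCC*, 18:106, 2011.

[18] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.

[19] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[20] P. Sawettamalya and H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396, 2026.

[21] S. Wagh, X. He, A. Machanavajjhala, and P. Mittal. DP-cryptography: Marrying differential privacy and cryptography in emerging applications. arXiv:2004.08887, 2020.

## A Bounding the Information on One Column

We prove Lemma 5.7. Fix $u$ and $j$, and condition on $Z_{-j}$.

**The likelihood.** The unknown bits outside column $j$ are independent, so averaging over them preserves the product form in (P1). Given $X_j=x$, a prefix $\tau$ therefore has probability

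$$P_0(\tau)\prod_i\bigl(1+\lambda_i(\tau)x_i\bigr),\qquad\lambda(\tau)\in[-1,1]^n,$$

where $P_0$ is the law of the transcript when $X_j$ is uniform. Initially $\lambda=0$, and each message changes at most one coordinate of $\lambda$. Under $P_0$, the product $\prod_{i\in U}\lambda_i$ is the conditional mean of $\prod_{i\in U}x_i$. Every multi-affine function of $\lambda$ is thus a $P_0$-martingale.

Put

$$z_v(\lambda)=\mathbb E_{\mu_v}\prod_{i\in B_v}(1+\lambda_ix_i)\in\Bigl[\frac1{b+1},\,2^b\Bigr],\qquad z=\prod_vz_v .$$

The actual law of a prefix is $zP_0$. The vector $z_vp_{vj}$ has entries $\mu_v(x)\prod_{i\in B_v}(1+\lambda_ix_i)$, so $Q_{uj}$ is a function $Q(\lambda)$ of the final $\lambda$. The matrices defining $Q$ have nonnegative entries. Summing these entries gives

$$0\le Q\le2^b(1+2^b/\sigma)^n\|s\|_\infty^2\le Q^*,\qquad\text{where }Q^*=e\,2^b\|s\|_\infty^2 .$$

**Stopping.** The function $F=zQ$ is convex in each $\lambda_i$ separately. For $i\in B_u$ it is affine. For $i\in B_v$ with $v\ne u$, it is an affine function plus a positive semidefinite quadratic form in $z_vp_{vj}$ divided by $z_v$.

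Let $\alpha=\theta/(3bn)$ and $\eta'=\min(1,\eta+\alpha)$. Let $\bar F$ be the multi-affine function that agrees with $F$ on $\{\pm\eta'\}^n$. Since $z$ is multi-affine, on the cube $[-\eta',\eta']^n$ we have

$$0\le F\le\bar F\le Q^*z .$$

Stop when $\lambda$ first leaves this cube. At that moment exactly one coordinate is outside $[-\eta',\eta']$. The point is an affine combination of the two points where that coordinate equals $\pm\eta'$, and its negative coefficient is at least $-1/\eta$. The value of $z$ at either point is at most $4^bz(\lambda)$. So at the exit,

$$\bar F(\lambda)\ge-(4^b/\eta)\,Q^*z(\lambda).$$

Apply optional stopping to $\bar F$ under $P_0$, and use $Q\le Q^*$ on the paths that exit. This gives

$$\mathbb E\,Q\le\bar F(0)+(1+4^b/\eta)\,Q^*\Pr[\text{exit}].\tag{3}$$

**The value at the origin.** Let $K_\eta$ be the flipping channel on group $v$, and put $f_y(x)=\mu_v(x)K_\eta(x,y)$. Define

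$$N_v(\eta)=\sum_y\frac{f_yf_y^\top}{\|f_y\|_1}.$$

The number $\bar F(0)$ is the average of $F$ over the corners of the cube. Hence

$$J(s)=\Bigl\langle s,\bigotimes_vN_v(\eta)\,s\Bigr\rangle,\qquad\bar F(0)=\Bigl\langle s,\Bigl(I\otimes\bigotimes_{v\ne u}\bigl(N_v(\eta')+I/\sigma\bigr)\Bigr)s\Bigr\rangle .$$

The symmetric matrix $K_\eta$ has eigenvalues at least $\eta^b$. Also $\mu_v(x)\ge4^{-b}$ and $\|f_y\|_1\le1$. Therefore

$$N_v(\eta)\succeq\mathrm{diag}(\mu_v)\,K_\eta^2\,\mathrm{diag}(\mu_v)\succeq\theta I .$$

Differentiation shows that $f\mapsto ff^\top/\|f\|_1$ is $3$-Lipschitz on nonnegative vectors, from the $\ell_1$ norm to the operator norm. Replacing $\eta$ by $\eta'$ changes the vectors $f_y$ by at most $b\alpha$ in total $\ell_1$ norm. Thus

$$N_v(\eta')+I/\sigma\preceq N_v(\eta)+(2\theta/n)I\preceq(1+2/n)N_v(\eta).$$

Together with $I\preceq N_u(\eta)/\theta$, this gives $\bar F(0)\le e^2J(s)/\theta$.

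**The exit probability.** Let $\Pr^{(i)}$ denote probability conditioned on the erasure of the cell containing $(i,j)$. Under it, that cell is uniform. Consequently $\lambda_i$ is the conditional mean of $x_{ij}$, and hence a martingale. Its final value is $\mathbb E[x_{ij}\mid T,Z]$, because the groups are conditionally independent.

On transcripts we have $\Pr\le2^b\Pr^{(i)}$. An exit requires $|\lambda_i|>\eta+\alpha$ for some $i$. Apply Doob's inequality to the submartingale $(|\lambda_i|-\eta)_+^2$ and average over $Z_{-j}$. Since each cell is erased with probability $q$,

$$\Pr[\text{exit}]\le\frac{2^b}{\alpha^2q}\ \mathbb E\sum_{i:\,(i,j)\text{ erased}}\bigl(|\mathbb E[x_{ij}\mid T,Z]|-\eta\bigr)_+^2 .$$

Substituting the last two bounds in (3) proves the lemma. □

## B The Square-Root Lower Bound

We prove Lemma 5.10. Since $n\ge2$ and $g$ is Boolean and nonconstant, there is $w$ with

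$$|g(w)-2g(w+1)+g(w+2)|\ge1 .$$

Fix rows $3,\dots,n$ so that they contribute $w$ to every column sum. Let the first two rows $x,x'$ be independent and uniform in $\{\pm1\}^m$. The statistic is then an affine function of $(x,x')$ plus $c\langle x,x'\rangle$, where $|c|\ge1/4$.

Given $T$, the two rows are independent, with covariances $\Sigma$ and $\Sigma'$. The centered bilinear term is uncorrelated with every affine function. The mean squared error is therefore at least

$$\tfrac1{16}\,\mathbb E\,\mathrm{tr}(\Sigma\Sigma').\tag{4}$$

Put $\gamma=1-\eta$ and $\sigma=\gamma/128$. Form $Z$ by erasing each bit of the two rows independently with probability $q=\gamma/256$. Let $\lambda_j=\mathbb E[x_j\mid T,Z_{-j}]$. Lemma 5.4, applied to $x$ given $T$, and Jensen's inequality give

$$\mathbb E\,\mathrm{tr}\bigl(\sigma(\Sigma+\sigma I)^{-1}\bigr)=\mathbb E\sum_j\Bigl(1-\frac{\mathcal R(\Sigma)_{jj}}\sigma\Bigr)\le\sum_j\mathbb E\,\frac\sigma{\sigma+1-\lambda_j^2}.$$

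A term with $|\lambda_j|\le1-\gamma/2$ is at most $1/64$. Every other term is at most one and has $(|\lambda_j|-\eta)_+^2\ge\gamma^2/4$.

The erasure of $x_j$ is independent of $(T,Z_{-j})$, and when it occurs, $\lambda_j=\mathbb E[x_j\mid T,Z]$. By Lemma 5.5 with $N=2m$, the expected number of terms of the second kind is at most

$$\frac4{\gamma^2q}(4k+4\delta m)\le\frac{2^{12}\kappa m}{\gamma^3}\le\frac m{64}.$$

The expected trace is thus at most $m/32$. Each eigenvalue of $\Sigma$ below $\sigma$ contributes at least $1/2$ to the trace. By Markov's inequality, with probability at least $3/4$ there are at most $m/4$ such eigenvalues. The same holds for $\Sigma'$.

So with probability at least $1/2$ we have $\Sigma\succeq\sigma P$ and $\Sigma'\succeq\sigma P'$, for orthogonal projections $P,P'$ of rank at least $3m/4$. In that case

$$\mathrm{tr}(\Sigma\Sigma')\ge\sigma^2\,\mathrm{tr}(PP')\ge\sigma^2m/2 .$$

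By (4), the mean squared error is at least $\sigma^2m/64=(2^{-10}\gamma)^2m$. □
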